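\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathsf V}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ths}{\theta_\star}

\title{Exact optimality of the EM algorithm\\ for a given ratio of missing information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the complete data form an exponential family and the ratio of missing information is at most $\rho<1$ on the parameter set, $n$ iterations of the Expectation Maximization (EM) algorithm multiply the Kullback--Leibler error by at most $\rho^n$. We prove that no method based on $n$ evaluations of the likelihood can guarantee more. The method may be randomized, know the model, use unlimited computation, and receive with each evaluation the exact derivatives up to any fixed order. The lower bound matches the guarantee of EM, constant included, both for the Kullback--Leibler error and for the log-likelihood. It holds with high probability for data drawn from a correctly specified Poisson log-linear model in which some counts are suppressed. Every rate smaller than $\rho$ is already ruled out with a number of parameters polynomial in $n$.
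\end{abstract}

\section{Introduction}

The EM algorithm \cite{dlr} is the standard way of maximizing a likelihood with missing data, and it is slow when the ratio of missing information is close to one. Many accelerations have therefore been designed, including Newton--Aitken corrections \cite{louis}, quasi-Newton updates \cite{jj}, squared extrapolation \cite{vr} and Anderson mixing \cite{hv}.

Near the limit, the situation is well understood. In \cite{dlc}, the asymptotic rate of EM is bounded from above and below within a framework that allows constraints and contains mirror descent. That paper also shows how to tune the $\alpha$-EM algorithm of \cite{matsuyama} to lower this rate, relates its analysis to the quadratic convergence of Newton's method, and asks about non-asymptotic rates. Upper bounds of the latter kind are given in \cite{bwy} under Euclidean conditions. For exponential families, \cite{kks} derive them from the ratio of missing information, by viewing EM as a mirror descent under relative smoothness \cite{bbt,lfn}. These results leave open whether the local improvements of EM can be turned into a better non-asymptotic guarantee.

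The closest lower bounds concern the sublinear rate $1/n$ of mirror descent. This rate is proved in \cite{dtab} to be optimal up to a factor two among first-order methods obeying a linear span condition, with a mirror map built from the objective function. In \cite{ao}, it is proved to be optimal up to a logarithmic factor among first-order methods for the entropy on the simplex. In both works, an adversary is free to choose the objective function. A likelihood is much more rigid. It is a ratio of Laplace transforms, so it is analytic and cannot be modified away from the points already visited. If the data come from the model, its slope at any point also carries information on the true parameter.

We show that the answer is nevertheless negative.
\begin{itemize}
\item The guarantee of EM is exactly optimal among all randomized methods that use derivatives of the log-likelihood up to a fixed order, see Theorem~\ref{thm:exact}. This determines the number of E-steps needed to reach a given accuracy, see Corollary~\ref{cor:number}.
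\item The hard instances are typical samples from a Poisson log-linear model which is entirely known to the method.
\item The ratio of missing information remains the optimal geometric rate when the dimension is polynomial in the number of steps, even if the asymptotic rate of \cite{dlc} is arbitrarily small, see Theorem~\ref{thm:poly}.
\end{itemize}

Section~\ref{sec:framework} defines the models and the methods. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:comments} comments on the main assumption. Section~\ref{sec:proof} proves the theorems from the properties of a model built in Section~\ref{sec:model}. Their scope is examined in Section~\ref{sec:discussion}. The appendices contain the proof of the upper bound and two technical lemmas.

\paragraph{Notation}
The gradient and the Hessian of $h$ are $\partial h$ and $\partial^2h$, and $D_h(x,y):=h(x)-h(y)-\langle\partial h(y),x-y\rangle$. We write $a\vee b$ for a maximum, $\log_+:=0\vee\log$, and $\mathrm{Aff}$ and $\mathrm{ri}$ for the affine hull and the relative interior. The norm $\|h\|_{C^M}$ is the largest supremum norm of the derivatives of $h$ of orders $0,\dots,M$. The field with $B$ elements is $\mathbb F_B$.

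\section{General framework}\label{sec:framework}

Let $\Theta\subset\mathbb R^q$ and let $\V$ be the direction of $\mathrm{Aff}(\Theta)$. Derivatives in $\theta$ are taken along $\V$. A \emph{model} consists of complete data $X$ with density $\exp\{\langle\theta,T(x)\rangle-A(\theta)\}$, and of an observation $Y$ obtained from $X$ through a Markov kernel that does not depend on $\theta$. We call it a \emph{Poisson model} if $X$ is a finite family of independent Poisson counts whose log-means are affine in $\theta$.

Let $p_\theta$ be the density of $Y$ and fix an initial point $\theta_0\in\Theta$. The function to be minimized over $\Theta$ is
\[
f(\theta):=-\log\frac{p_\theta(Y)}{p_{\theta_0}(Y)}=A(\theta)-\Psi(\theta),
\]
where $\partial\Psi(\theta)=\E_\theta[T(X)\mid Y]$ and $\partial^2\Psi(\theta)=\mathrm{Cov}_\theta(T(X)\mid Y)$. The \emph{ratio of missing information} at $\theta$ is
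\[
\hat\rho(\theta):=\sup_{v\in\V\setminus\{0\}}\frac{v^\top\partial^2\Psi(\theta)v}{v^\top\partial^2A(\theta)v}.
\]

An \emph{$(n,p)$-method} successively chooses $n$ queries $\xi_1,\dots,\xi_n\in\Theta$. For each of them, it receives the exact values of $f$ and of its derivatives up to order $p$. It then returns a point $\hat\theta\in\Theta$. Each query, as well as the output, is an arbitrary measurable function of the previous answers and of an independent random seed. These functions may depend on the model and on $\theta_0$.

\begin{example}[EM algorithm]\label{ex:em}
Up to a term free of $\theta'$, the intermediate quantity is $\mathcal Q_\theta(\theta')=A(\theta')-\langle\partial\Psi(\theta),\theta'\rangle$, and EM is defined by
\begin{equation}\label{eq:em}
\theta_{t+1}=\operatorname*{argmin}_{\theta'\in\Theta}\mathcal Q_{\theta_t}(\theta').
\end{equation}
As $A$ is known, an E-step amounts to evaluating $\partial f(\theta_t)$. Thus $\theta_n$ is the output of an $(n,1)$-method.
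\end{example}

\begin{example}[Accelerated EM]
The schemes of \cite{jj,vr,hv}, over-relaxed EM and mirror prox are methods with $p=1$, and the scheme of \cite{louis} is a method with $p=2$, provided that they are safeguarded so as to stay in $\Theta$. Line searches, restarts and tensor methods are covered as well. Computations that only involve the complete-data model, such as M-steps, are free.
\end{example}

\begin{example}[$\alpha$-EM algorithm]
For $\alpha\in(0,1)$, the intermediate quantity of \cite{matsuyama} is an affine function of
\[
\exp\big\{\Psi(\theta+\alpha(\theta'-\theta))-\Psi(\theta)-\alpha[A(\theta')-A(\theta)]\big\}.
\]
Evaluating it at a new $\theta'$ is therefore a new query. Our bounds apply to the total number of these evaluations, including those made inside the M-steps.
\end{example}

\section{Optimal convergence rate}\label{sec:main}

Let $\rho\in(0,1)$. We work with two assumptions.
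\begin{enumerate}
\item[\textsf{(H1)}] The set $\Theta$ is compact, convex and contained in the interior of the natural parameter space, and $\partial^2A$ is positive-definite on $\V$.
\item[\textsf{(H2)}] For every possible observation and every $\theta\in\Theta$, $\hat\rho(\theta)\le\rho$.
\end{enumerate}
The function $f$ then has a unique minimizer $\ths$ on $\Theta$, the maximum likelihood estimator. The error of a point $\theta$ is measured by
\[
\D(\theta):=D_A(\ths,\theta)\qquad\text{and}\qquad\Delta(\theta):=f(\theta)-f(\ths).
\]
The first quantity is the Kullback--Leibler divergence of the law of $X$ under $\theta$ with respect to its law under $\ths$. The following guarantee is essentially known \cite{lfn,kks}.

\begin{proposition}\label{prop:upper}
Under \textsf{(H1)}--\textsf{(H2)}, the iterates \eqref{eq:em} satisfy, for all $n\ge1$,
\begin{equation}\label{eq:upper}
\D(\theta_n)+\frac{1-\rho^n}{1-\rho}\,\Delta(\theta_n)\le\rho^n\,\D(\theta_0).
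\end{equation}
\end{proposition}
\noindent The proof is recalled in Appendix~\ref{app:upper}. Our main result states that, however the right-hand side of \eqref{eq:upper} is shared between the two errors, there is a model on which no method does better.

\begin{theorem}\label{thm:exact}
Let $\rho,\eps\in(0,1)$, $s\in[0,1]$ and $n,p\ge1$. There exist a Poisson model satisfying \textsf{(H1)}--\textsf{(H2)}, an initial point $\theta_0$ and a probability measure $\Pi$ on $\Theta$ with the following property. If $\vartheta\sim\Pi$ and $Y\sim p_\vartheta$, then for every $(n,p)$-method, with probability at least $1-\eps$, we have $\D(\theta_0)>0$,
\[
\D(\hat\theta)\ge(1-\eps)(1-s)\,\rho^n\,\D(\theta_0)
\qquad\text{and}\qquad
\frac{1-\rho^n}{1-\rho}\,\Delta(\hat\theta)\ge(1-\eps)\,s\,\rho^n\,\D(\theta_0).
\]
\end{theorem}
\noindent The proof is given in Section~\ref{sec:proof}. The choices $s=0$ and $s=1$ show that the best possible guarantees on $\D(\hat\theta)/\D(\theta_0)$ and $\Delta(\hat\theta)/\D(\theta_0)$ are $\rho^n$ and $(1-\rho)\rho^n/(1-\rho^n)$. EM achieves both, for all $n$, without knowing $\rho$.

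\begin{corollary}\label{cor:number}
Let $0<\delta<\rho<1$ and $p\ge1$. Consider the smallest $n$ such that, for every Poisson model satisfying \textsf{(H1)}--\textsf{(H2)} and every $\theta_0$, some $(n,p)$-method achieves $\D(\hat\theta)\le\delta\D(\theta_0)$ with probability at least $1/2$ under every true parameter. This number is $\lceil\log\delta/\log\rho\rceil$.
\end{corollary}
\begin{proof}
If $\rho^n\le\delta$, EM succeeds by Proposition~\ref{prop:upper}. If $\rho^n>\delta$, apply Theorem~\ref{thm:exact} with $s=0$ and with $\eps<1/2$ such that $(1-\eps)\rho^n>\delta$.
\end{proof}

The exact constant is obtained with a very large number of parameters. The exact rate requires far fewer.

\begin{theorem}\label{thm:poly}
Let $0<\rho'<\rho<1$ and $\eps\in(0,1)$. There exists $C$ such that, for all $n,p\ge1$, one can find a Poisson model satisfying \textsf{(H1)}--\textsf{(H2)} with $q\le Cn^C$, an initial point $\theta_0$ and a probability measure $\Pi$ with the following property. If $\vartheta\sim\Pi$ and $Y\sim p_\vartheta$, then for every $(n,p)$-method, with probability at least $1-\eps$,
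\[
\D(\hat\theta)\ge(\rho')^n\,\D(\theta_0)>0,\qquad
\Delta(\hat\theta)\ge C^{-1}(\rho')^n\,\D(\theta_0),\qquad
\hat\rho(\ths)\le\eps.
\]
\end{theorem}
\noindent The proof is given in Section~\ref{sec:proof}.

\section{Comments on H2}\label{sec:comments}

In Example~\ref{ex:em}, $\partial_{22}\mathcal Q=\partial^2A$ and $-\partial_{12}\mathcal Q=\partial^2\Psi$. Hence $\hat\rho(\ths)$ is the quantity that bounds the asymptotic rate of EM in \cite[Theorem~1]{dlc}, and \textsf{(H2)} is a uniform version of the domination assumption made there. By Theorem~\ref{thm:poly}, this uniformity cannot be dropped from non-asymptotic bounds. The asymptotic rate can be close to $0$ while, over any prescribed horizon, no method attains a rate much smaller than $1$.

\begin{example}[Gaussian location models]
If $A$ is quadratic, \textsf{(H2)} makes $f$ smooth and strongly convex for a Euclidean norm, with condition number at most $1/(1-\rho)$. Nesterov's method \cite{nesterov} then has the rate $1-\sqrt{1-\rho}<\rho$. Our lower bounds thus come from the variations of the Fisher information over $\Theta$, which a linearization at $\ths$ does not see.
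\end{example}

\begin{example}[Mirror descent]
Under \textsf{(H2)}, $(1-\rho)\partial^2A\preceq\partial^2f\preceq\partial^2A$, and \eqref{eq:em} is mirror descent with mirror map $A$ and unit step. Our theorems therefore also show that the linear rate of \cite{lfn}, for relatively smooth and relatively strongly convex functions, is optimal. This is so even for analytic functions, a known mirror map and randomized higher-order methods.
\end{example}

\section{Proof of Theorems \ref{thm:exact} and \ref{thm:poly}}\label{sec:proof}

The true parameter encodes a path $\pi_1,\dots,\pi_{n+1}$, and the counts attached to this path are suppressed. The other counts do depend on the path, but their contributions to the log-likelihood telescope on $\Theta$, so that only $\pi_1$ remains visible. The vertex $\pi_{j+1}$ can be detected only by a query that puts mass on $\pi_j$. After $n$ queries the last vertex is still unknown, and it accounts for a fraction $\rho^n$ of the initial error.

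Hiding a random chain is a classical device for lower bounds \cite{ny,ws}. The telescoping is a reparametrization in the sense of graphical models \cite{wj}, and consecutive vertices are linked by universal hashing \cite{cw}.

\paragraph{The parameter set}
Fix $n\ge1$, $r\in(0,1)$ and $\chi\ge0$, and set $\sigma_j:=\chi(1+r^{-1}+\dots+r^{1-j})$. Let $B$ be a prime and $m$ a positive integer such that
\begin{equation}\label{eq:admissible}
B\ge28n,\qquad m(r-\sigma_n)\ge3.
\end{equation}
Write $\mathsf E:=\mathbb F_B^m$, $K:=B^m$, $\ell:=\log K$ and $\tau:=B/K<1/4$. Let $\mathsf H$ be the set of the $K-1$ nonzero linear forms on $\mathsf E$. For $u\ne v$ in $\mathsf E$, the proportion of $a\in\mathsf H$ with $a(u)=a(v)$ is $\kappa:=(K/B-1)/(K-1)\le1/B$.

A point $\theta\in\Theta$ is a family of probability tables arranged in $n+1$ layers. Layer $n+1$ has one table $\nu_{n+1}=\theta(n+1,\cdot)$ on $\mathsf E$. Layer $j\le n$ has one table $\theta(j,a,\cdot,\cdot)$ on $\mathsf E\times\mathbb F_B$ for each $a\in\mathsf H$, subject to two constraints:
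\begin{itemize}
\item its first marginal, denoted by $\nu_j$, does not depend on $a$;
\item its second marginal is the image of $\nu_{j+1}$ under $a$.
\end{itemize}
We write $\theta(i)$, $i\in I$, for the coordinates. The polytope $\Theta\subset[0,1]^I$ is the intersection of an affine space with the nonnegative orthant, and $q=|I|\le(n+1)B^{2m+1}$. Let $\theta_0$ be the point whose tables are all uniform.

For a path $\pi\in\mathsf E^{n+1}$, set $\mu_j:=\nu_j(\pi_j)$, which is a function of $\theta$, and
\[
I_\pi:=\{(j,a,\pi_j,a(\pi_{j+1})):j\le n,\ a\in\mathsf H\}\cup\{(n+1,\pi_{n+1})\}.
\]
Each table has exactly one coordinate in $I_\pi$. By the second constraint, for $\theta\in\Theta$ and $j\le n$,
\begin{equation}\label{eq:hash}
\frac1{K-1}\sum_{a\in\mathsf H}\sum_{u\in\mathsf E}\theta(j,a,u,a(\pi_{j+1}))=\kappa+(1-\kappa)\mu_{j+1}.
\end{equation}

\paragraph{The points attached to the paths}
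Set $d_j:=K^{-\sigma_j}/B$ for $j\le n$, $d_{n+1}:=0$, $e_1:=K^{-\chi}/B$, and recursively
\begin{equation}\label{eq:rec}
z_j:=\tau^r(1-e_j-d_j)^{1-r},\qquad(1-\kappa)e_{j+1}:=d_j+\frac{e_jd_j}{d_j+z_j}.
\end{equation}
Define
\[
\beta_j:=\log\frac{(K-1)(d_j+z_j)}{e_j}\quad(j\le n+1),\qquad
\gamma_j:=\log\frac{d_j}{(B-1)z_j}\quad(j\le n).
\]
The point $\theta^\pi$ has $\theta^\pi(n+1,\pi_{n+1})=1-e_{n+1}$, and its other coordinates in layer $n+1$ equal $e_{n+1}/(K-1)$. For $j\le n$, the value of $\theta^\pi(j,a,u,b)$ is given by
\[
\begin{array}{c|cc}
 & b=a(\pi_{j+1}) & b\ne a(\pi_{j+1})\\\hline
u=\pi_j & 1-e_j-d_j & d_j/(B-1)\\
u\ne\pi_j & \exp(-\beta_j)\,z_j & \exp(-\beta_j)\,d_j/(B-1)
\end{array}
\]
Let $\tilde\theta^\pi(i):=\theta^\pi(i)$ for $i\notin I_\pi$, and $\tilde\theta^\pi(i):=\tau^r\theta^\pi(i)^{1-r}$ for $i\in I_\pi$. The latter value is $z_j$ in layer $j$. The layers are given the weights
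\begin{equation}\label{eq:weights}
w_1:=1,\qquad w_{j+1}:=(1-\kappa)\,w_j\gamma_j/\beta_{j+1},\qquad W:=w_1+\dots+w_{n+1}.
\end{equation}
A coordinate $i$ has weight $\omega_i:=w_j/(K-1)$ in layer $j\le n$, and $\omega_i:=w_{n+1}$ in layer $n+1$. Finally, let $\phi(x):=\int_0^x\log_+(y/\tau)\,\mathrm dy$, so that
\begin{equation}\label{eq:phi}
x\log(K/B)-1\le\phi(x)\le x\ell\qquad(0\le x\le1),
\end{equation}
and set
\begin{gather}
F_\pi(\theta):=\sum_{i\in I}\omega_i\int_{\theta^\pi(i)}^{\theta(i)}(\theta(i)-y)\big(1-r\one\{i\in I_\pi,\,y>\tau\}\big)\frac{\mathrm dy}y,\label{eq:F}\\
\Gamma:=\min\{F_\pi(\theta):\pi\in\mathsf E^{n+1},\ \theta\in\Theta,\ \mu_{n+1}\le\tau\}.\nonumber
\end{gather}
Lemma~\ref{lem:points} below shows that these quantities are well defined. The statistical part of the argument is the following result, proved in Section~\ref{sec:model}.

\begin{proposition}\label{prop:model}
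Assume \eqref{eq:admissible}. Let $\rho\in(r,1)$, $p\ge1$ and $\eps'\in(0,1)$. There exist $N>0$, a Poisson model on $\Theta$ satisfying \textsf{(H1)}--\textsf{(H2)} and a law $\Pi$ for the true parameter such that, for every $(n,p)$-method, with probability at least $1-\eps'-2(n+1)(n+2)/B$,
\begin{align*}
&0<\D(\theta_0)\le NW\log(KB),&&\D(\hat\theta)\ge(1-\eps')Nw_{n+1}\phi(1-e_{n+1}),\\
&\hat\rho(\ths)\le10n/B,&&\Delta(\hat\theta)\ge(1-\eps')N\Gamma.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $r<\rho$, $s':=(1-\eps')s$ and $\chi:=s'r^n(1-r)/(1-r^n)$. Then $\sigma_n=s'r<r$, so \eqref{eq:admissible} holds for large $m$ and $B$. As $m,B\to\infty$, Lemmas~\ref{lem:points} and~\ref{lem:gap} and \eqref{eq:phi} give
\[
\frac{w_{n+1}\phi(1-e_{n+1})}{W\log(KB)}\to(1-s')r^n,\qquad\liminf\frac{\Gamma}{W\log(KB)}\ge\chi.
\]
The result follows from Proposition~\ref{prop:model} by taking $\eps'$ small and $r$ close to $\rho$, and then $m$ and $B$ large.
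\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $\chi=0$ and $\rho'<r'<r<\rho$. Let $B$ be a prime in $[B_0n^2,2B_0n^2]$. By Lemma~\ref{lem:points} and \eqref{eq:phi}, we can fix $\eps'\le\eps/2$ and integers $m$ and $B_0$, all independent of $n$ and $p$, such that \eqref{eq:admissible} holds, $2(n+1)(n+2)/B\le\eps/2$, $10n/B\le\eps$, and
\[
\frac{w_{j+1}}{w_j}\ge r'\quad(j<n),\qquad\frac{w_{n+1}}{w_n}\ge\frac{r'}{1-r'},\qquad(1-\eps')\frac{\phi(1-e_{n+1})}{\log(KB)}\ge\frac{\rho'}{r'}.
\]
The dimension $q$ is then polynomial in $n$, and
\[
\frac W{w_{n+1}}\le1+\frac{1-r'}{r'}\sum_{j=0}^{n-1}(r')^{-j}=(r')^{-n}.
\]
On the event of Proposition~\ref{prop:model}, we get $\hat\rho(\ths)\le\eps$ and $\D(\hat\theta)/\D(\theta_0)\ge\rho'(r')^{n-1}\ge(\rho')^n$. By Lemma~\ref{lem:gap}, $\Delta(\hat\theta)/\D(\theta_0)\ge(1-r)(r')^n/(16\log(KB))$. This is at least $(\rho')^n/C$, because $\log(KB)=O(\log(2n))$.
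\end{proof}

\begin{lemma}\label{lem:points}
Under \eqref{eq:admissible}, the following statements hold.
\begin{enumerate}
\item[(i)] We have $e_j+d_j\le7n/B\le1/4$, the numbers $\beta_j$ and $\gamma_j$ are positive, and $\theta^\pi\in\mathrm{ri}(\Theta)$.
\item[(ii)] For $j\le n$, with absolute implied constants,
\[
\frac{\beta_j}\ell=1+\chi-\sigma_j+O(1/m),\quad\frac{\gamma_j}\ell=r-\sigma_j+O(1/m),\quad\frac{\beta_{n+1}}\ell=1+\chi-r+O(1/m).
\]
\item[(iii)] The function $\theta\mapsto\sum_i\omega_i\theta(i)\log\tilde\theta^\pi(i)-\beta_1\mu_1$ is constant on $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d_j\le e_1\le1/B$, \eqref{eq:rec} gives $e_{j+1}\le(e_j+e_1)/(1-1/B)$. By induction, $e_j\le je_1(1-1/B)^{1-j}\le3je_1$. Hence $e_j+d_j\le7n/B$, and the recursion is well defined. We have $z_j\ge\tau$, so that $(K-1)z_j>1$ and $\beta_j>0$. For $j\le n$, $z_j/d_j\le B^{1+r}K^{\sigma_n-r}\le1/B$, so that $\gamma_j>0$.

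Each table of $\theta^\pi$ in layer $j\le n$ has first marginal $1-e_j$ at $\pi_j$ and $e_j/(K-1)$ elsewhere. By \eqref{eq:rec}, its second marginal spreads the mass $(1-\kappa)e_{j+1}$ evenly over the values $b\ne a(\pi_{j+1})$. So does the image of $\nu_{j+1}$ under $a$, since each $b$ has $K/B$ preimages. All coordinates being positive, (i) follows.

The bound $z_j\le d_j/B$ also gives $e_{j+1}\ge e_j/(1+1/B)$, hence $e_1/3\le e_j\le Be_1$. Up to errors $O(\log B)=O(\ell/m)$, the logarithms of $e_j$ and $z_j$ are thus $-\chi\ell$ and $-r\ell$, while for $j\le n$ those of $d_j$ and $d_j+z_j$ are $-\sigma_j\ell$. This proves (ii).

In layer $j\le n$, up to a constant depending only on $j$,
\[
\log\tilde\theta^\pi(j,a,u,b)=\beta_j\one\{u=\pi_j\}-\gamma_j\one\{b=a(\pi_{j+1})\}.
\]
In layer $n+1$, the same holds without the last term. By \eqref{eq:hash}, the sum in (iii) is therefore a constant plus
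\[
\sum_{j=1}^{n+1}w_j\beta_j\mu_j-(1-\kappa)\sum_{j=1}^nw_j\gamma_j\mu_{j+1},
\]
which equals $\beta_1\mu_1$ by \eqref{eq:weights}.
\end{proof}

\begin{lemma}\label{lem:gap}
Under \eqref{eq:admissible}, $\Gamma\ge(1-r)w_{n+1}/8$. If $n$, $r$ and $\chi$ are fixed and $m,B\to\infty$, then
\[
\frac{w_{n+1}}W\to r^n-\chi\frac{1-r^n}{1-r},\qquad\liminf\frac\Gamma{W\ell}\ge\chi.
\]
\end{lemma}
\begin{proof}
All the terms of \eqref{eq:F} are nonnegative. If $\mu_{n+1}\le\tau$, the term of index $(n+1,\pi_{n+1})$ is at least $(1-r)w_{n+1}(3/4-\tau)^2/2$. This gives the first claim.

Write $G:=(1-r^n)/(1-r)$. Since $\sigma_{j+1}=\chi+\sigma_j/r$, Lemma~\ref{lem:points}(ii) yields
\[
\beta_1/\ell\to1,\qquad w_j\to r^{j-1}\quad(j\le n),\qquad w_{n+1}\to\frac{r^n-\chi G}{1-r+\chi},\qquad W\to\frac1{1-r+\chi}.
\]
The limit of $w_{n+1}/W$ follows. Next, the derivative of the $i$-th term of \eqref{eq:F} at $\theta(i)=x$ is $\omega_i[\log x-r\one\{i\in I_\pi\}\phi'(x)-\log\tilde\theta^\pi(i)]$. By Lemma~\ref{lem:points}(iii), $F_\pi(\theta)=\Phi(\theta)-\Phi(\theta^\pi)$ on $\Theta$, where
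\[
\Phi(\theta):=\sum_{i\in I}\omega_i\theta(i)\log\frac{\theta(i)}{\theta_0(i)}-r\sum_{i\in I_\pi}\omega_i\phi(\theta(i))-\beta_1\mu_1.
\]
The relative entropy of a table of layer $j$ with respect to the uniform table is at most $\log(KB)$. It is at least $\mu_j\ell-\log2$, by the data-processing inequality for the event $\{u=\pi_j\}$. Using also \eqref{eq:hash} and \eqref{eq:phi}, we obtain, uniformly in $\pi$ and $\theta$,
\begin{align*}
\Phi(\theta)/\ell&\ge\sum_{j=1}^nw_j(\mu_j-r\mu_{j+1})+(1-r)w_{n+1}\mu_{n+1}-\mu_1-o(1)=-\chi W\mu_{n+1}-o(1),\\
\Phi(\theta^\pi)/\ell&\le(1-r)W-1+o(1)=-\chi W+o(1).
\end{align*}
As $\tau\to0$, the last claim follows.
\end{proof}

\section{A Poisson model with suppressed counts}\label{sec:model}

This section proves Proposition~\ref{prop:model}. Set $\delta:=\eps'/(2q)$ and $M:=(n+1)(p+1)$. Three further parameters are chosen in this order: a small radius $\eta$, a large integer $L$ with $L^2\ge M$, and a large exposure $N$. None of these choices depends on the method.

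\subsection{The model}

For $x\in[0,1]$ and $1\le k\le L^2$, set
\[
\lambda_k(x):=\frac L{k^2}\exp(-kx/L),\qquad\Lambda(x):=\sum_{k=1}^{L^2}\lambda_k(x).
\]
Then $\Lambda''(x)=L^{-1}\sum_k\exp(-kx/L)$ is a Riemann sum, which decreases in $x$. It satisfies
\begin{equation}\label{eq:Lambda}
0<\Lambda''(x)\le1/x,\qquad\Lambda''(x)\xrightarrow[L\to\infty]{}1/x\quad\text{locally uniformly on }(0,1].
\end{equation}
The complete data are independent Poisson counts $X_{ik}$ and $X'_{ik}$, for $i\in I$ and $k\le L^2$, with respective means $(1-r)N\omega_i\lambda_k(\theta(i))$ and $rN\omega_i\lambda_k(\theta(i))$. Thus $A(\theta)=N\sum_i\omega_i\Lambda(\theta(i))$, and \textsf{(H1)} holds.

Let $g$ be the function equal to $0$ on $(-\infty,\Lambda'(\tau))$, to $\delta$ on $[\Lambda'(\tau),\Lambda'(1/3)]$ and to $1$ on $[\Lambda'(2/3),\infty)$, and affine on $[\Lambda'(1/3),\Lambda'(2/3)]$. The observation is produced by two mechanisms, all random choices being independent.
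\begin{itemize}
\item \emph{Suppression of small counts.} The row $(X'_{ik})_k$ is replaced by a blank with probability $g(S_i)$, where $S_i:=-(rN\omega_i)^{-1}\sum_k(k/L)X'_{ik}$. Otherwise it is reported.
\item \emph{Slight undercounting.} A variable $U_{ik}$ is drawn uniformly on $[0,1]$, and each unit counted in $X_{ik}$ is lost with probability $N^{-3/4}U_{ik}$. The variable $U_{ik}$ and the remaining count $Z_{ik}$ are reported.
\end{itemize}

To describe a blank row, let $\E_x$ refer to independent Poisson counts $X_k$ with means $N\lambda_k(x)$. Set $S:=-N^{-1}\sum_k(k/L)X_k$, $R:=N(S-\Lambda'(\tau))$ and
\begin{equation}\label{eq:psi}
\psi_N(x):=\frac1N\log\frac{\E_\tau[g(S)\exp((x-\tau)R)]}{\E_\tau[g(S)\exp(-\tau R)]}.
\end{equation}
The likelihood of these counts is proportional to $\exp\{N(xS-\Lambda(x))\}$. Hence, up to a constant, $-N^{-1}\log\E_x[g(S)]=\Lambda(x)-x\Lambda'(\tau)-\psi_N(x)$.

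Let $J$ be the set of blank rows, and write $x_i:=\theta(i)$ and $\psi^i:=\psi_{rN\omega_i}$. Up to a term free of $\theta$,
\begin{equation}\label{eq:f}
\frac{f(\theta)}N=\sum_{i\in I}\omega_i\Big[\Lambda(x_i)-\hat t_ix_i-r\one\{i\in J\}\psi^i(x_i)-(1-r)N^{-3/4}\sum_kU_{ik}\lambda_k(x_i)\Big],
\end{equation}
where
\[
\hat t_i:=-\frac1{N\omega_i}\sum_k\frac kLZ_{ik}+rS_i\one\{i\notin J\}+r\Lambda'(\tau)\one\{i\in J\}.
\]
The function $\Psi=A-f$ is thus a sum of functions of one coordinate. By Lemma~\ref{lem:blank}(i), the second derivative of the $i$-th one is at most
\begin{equation}\label{eq:missing}
\big(r\one\{i\in J\}+o(1)\big)N\omega_i\Lambda''(x_i)
\end{equation}
as $N\to\infty$, uniformly in $\theta$ and in the observation. Since $r<\rho$, \textsf{(H2)} holds for large $N$.

\subsection{The true parameter}

Let $\mathbf B_\pi$ be the closed ball of $\mathrm{Aff}(\Theta)$ with center $\theta^\pi$ and radius $\eta$. For small $\eta$, the coordinates of its points are positive, larger than $2/3$ on $I_\pi$ and smaller than $1/3$ outside $I_\pi$. For $\vartheta\in\mathbf B_\pi$, set
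\[
t_i(\vartheta):=\begin{cases}\Lambda'(\vartheta(i))&\text{if }i\notin I_\pi,\\(1-r)\Lambda'(\vartheta(i))+r\Lambda'(\tau)&\text{if }i\in I_\pi,\end{cases}
\]
and let $\mathcal G_\pi(\vartheta)$ be the orthogonal projection on $\V$ of the vector $\big(\omega_i[t_i(\vartheta)-\log\tilde\theta^\pi(i)]\big)_i$.

By \eqref{eq:Lambda}, $t_i(\theta^\pi)-\Lambda'(1)\to\log\tilde\theta^\pi(i)$ as $L\to\infty$. As $(\omega_i)_i$ is orthogonal to $\V$, we get $\mathcal G_\pi(\theta^\pi)\to0$. Moreover, for large $L$, $\mathcal G_\pi$ is the gradient of a smooth $c$-strongly convex function, with $c:=(1-r)\min_i\omega_i/2$. Let $\mathsf Z$ be the closed ball of $\V$ with center $0$ and radius $c\eta/2$. For large $L$ and $\zeta\in\mathsf Z$, we have $\langle\mathcal G_\pi(\vartheta)-\zeta,\vartheta-\theta^\pi\rangle>0$ on the boundary of $\mathbf B_\pi$. The equation $\mathcal G_\pi(\vartheta)=\zeta$ therefore has a unique solution in the interior of $\mathbf B_\pi$, which is smooth in $\zeta$.

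We define $\Pi$ as the law of this solution $\vartheta$ when $\pi$ and $\zeta$ are independent and uniform on $\mathsf E^{n+1}$ and $\mathsf Z$. By Lemma~\ref{lem:points}(iii), for $\theta\in\Theta$ and up to a term free of $\theta$,
\begin{equation}\label{eq:visible}
\sum_{i\in I}\omega_it_i(\vartheta)\,\theta(i)=\beta_1\mu_1+\langle\zeta,\theta\rangle.
\end{equation}
Under the true parameter $\vartheta$, $S_i\to\Lambda'(\vartheta(i))$ in probability as $N\to\infty$. The definition of $g$ then gives
\begin{equation}\label{eq:J}
\mathbb P(J\ne I_\pi)\le q\delta+o(1)=\eps'/2+o(1).
\end{equation}

\subsection{The last vertex remains hidden}

\begin{lemma}\label{lem:hidden}
As $N\to\infty$, uniformly over all $(n,p)$-methods,
\[
\mathbb P\big(\hat\theta(n+1,\pi_{n+1})>\tau\big)\le2(n+1)(n+2)/B+\eps'/2+o(1).
\]
\end{lemma}
\begin{proof}
By conditioning on the seed, we may assume that the method is deterministic. We modify the experiment in four steps, and bound each time the change in total variation of the joint law of $\pi$ and of the answers. The answers are always computed from the right-hand side of \eqref{eq:f}, restricted to $\mathrm{Aff}(\Theta)$, minus its value at $\theta_0$.

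\emph{Step 1.} We impose $J=I_\pi$, whatever the counts. By \eqref{eq:J}, this costs $\eps'/2+o(1)$.

\emph{Step 2.} We replace $Z_{ik}$ by $X_{ik}$ in $\hat t_i$. Given $(\vartheta,U)$, these are Poisson variables whose means are of order $N$ and differ by $O(N^{1/4})$. The squared Hellinger distance between their laws is $O(N^{-1/2})$, so this costs $o(1)$. Now $U$ is independent of $(\pi,\zeta,\hat t)$.

\emph{Step 3.} We add to each count entering $\hat t_i$ an independent variable, uniform on $[-1/2,1/2]$. We also replace $\psi^i$ by $\varsigma\psi^i$, where $\varsigma$ is a fixed smooth function equal to $0$ on $[0,\tau/4]$ and to $1$ on $[\tau/2,1]$. By Lemma~\ref{lem:blank}(iii), the $i$-th bracket of \eqref{eq:f} changes by a function whose $C^M$ norm is $O(N^{-1}\log^MN)=o(N^{-3/4})$. This function does not depend on $U$.

We make these changes for one index $i$ at a time, conditionally on all the variables that enter the answers except $U_{i1},\dots,U_{iM}$. The answers are then determined by the derivatives of orders $0,\dots,p$ of the $i$-th bracket at the $n+1$ adaptively chosen points $\theta_0(i),\xi_1(i),\dots,\xi_n(i)$. After division by $(1-r)N^{-3/4}$, Lemma~\ref{lem:mask} shows that the cost is $o(1)$.

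\emph{Step 4.} By the local limit theorem and Scheff\'e's lemma, the total variation distance between a count smoothed as in Step~3 and the Gaussian law with the mean and variance of the original count tends to $0$. At a cost $o(1)$, we may thus assume that $\hat t_i=t_i(\vartheta)+N^{-1/2}v_i(\vartheta)\Xi_i$, where $\Xi$ is an independent standard Gaussian vector and, for each $\pi$, the $v_i$ are smooth functions that do not depend on $N$. By \eqref{eq:visible}, the sum $\sum_i\omega_i\hat t_i\theta(i)$ then equals $\beta_1\mu_1+\langle\zeta_N,\theta\rangle$ up to a constant, with
\[
\zeta_N:=\zeta+N^{-1/2}\Sigma_\pi(\zeta)\Xi
\]
for some smooth matrix-valued function $\Sigma_\pi$. Given $(\pi,\Xi)$, the map $\zeta\mapsto\zeta_N$ tends to the identity in $C^1(\mathsf Z)$. By a change of variables and Scheff\'e's lemma, the conditional law of $\zeta_N$ tends in total variation to the uniform law on $\mathsf Z$. By dominated convergence, replacing $\zeta_N$ by $\zeta$ costs $o(1)$.

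The method now queries the function
\begin{equation}\label{eq:ideal}
\theta\mapsto H_{U,\zeta}(\theta)-\beta_1\nu_1(\pi_1)-r\sum_{i\in I_\pi}\omega_i(\varsigma\psi^i)(\theta(i)),
\end{equation}
where $H_{U,\zeta}$ depends only on $(U,\zeta)$, which is independent of $\pi$. We fix $(U,\zeta)$. In the last sum, the terms of layer $j\le n$ depend on $\pi$ only through $(\pi_j,\pi_{j+1})$. For every $j\le n+1$, the terms of layer $j$ vanish with all their derivatives at points where $\nu_j(\pi_j)\le\tau/4$, because the coordinates involved are at most $\nu_j(\pi_j)$. In particular, they vanish at $\theta_0$.

Consider the auxiliary run in which the $t$-th query is answered after deleting from this sum the layers $j\ge t$. Denote its queries by $\xi_1,\dots,\xi_n$ and its output by $\xi_{n+1}$. By induction, $\xi_t$ depends only on $\pi_1,\dots,\pi_{t-1}$. For $j\ge t$, the value of $\nu_j(\pi_j)$ at $\xi_t$ therefore has mean $1/K$, and it exceeds $\tau/4$ with probability at most $4/B$. There are $(n+1)(n+2)/2$ pairs $1\le t\le j\le n+1$. When none of these events occurs, the auxiliary run coincides with the run on \eqref{eq:ideal}, and the output satisfies $\nu_{n+1}(\pi_{n+1})\le\tau/4$.
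\end{proof}

\subsection{Evaluation of the errors}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
We return to the original experiment. The event $\{J\ne I_\pi\}$ is the one discarded in Step~1 above. That proof therefore shows that, with probability at least $1-2(n+1)(n+2)/B-\eps'/2-o(1)$, we have both
\begin{equation}\label{eq:event}
J=I_\pi\qquad\text{and}\qquad\hat\theta(n+1,\pi_{n+1})\le\tau.
\end{equation}
We work on this event. As $N\to\infty$, $\hat t_i-t_i(\vartheta)\to0$ in probability. By \eqref{eq:f} and Lemma~\ref{lem:blank}(ii), $(f(\theta)-f(\vartheta))/N$ converges in probability, uniformly on $\Theta$, to
\begin{equation}\label{eq:limit}
\sum_{i\in I}\omega_i\int_{\vartheta(i)}^{\theta(i)}(\theta(i)-y)\big(1-r\one\{i\in I_\pi,\,y>\tau\}\big)\Lambda''(y)\,\mathrm dy.
\end{equation}
This continuous function has $\vartheta$ as its unique minimizer, so $\ths-\vartheta\to0$ in probability. As $\eta\to0$ and $L\to\infty$, \eqref{eq:limit} tends to $F_\pi(\theta)$, uniformly in $\theta\in\Theta$ and $\vartheta\in\mathbf B_\pi$. Indeed, \eqref{eq:Lambda} gives uniform convergence of the integrands away from $y=0$, and bounds them by $1$ in absolute value for $y\ge\theta(i)$.

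From now on, $o(1)$ denotes a quantity that is arbitrarily small, with probability arbitrarily close to $1$, when $\eta$, $L$ and $N$ are chosen successively. We have just shown that $\ths=\theta^\pi+o(1)$, and that
\[
\Delta(\hat\theta)/N\ge F_\pi(\hat\theta)-o(1)\ge\Gamma-o(1),
\]
where $\Gamma>0$ by Lemma~\ref{lem:gap}. By \eqref{eq:Lambda},
\[
\frac{\D(\theta_0)}N=\sum_{i\in I}\omega_i\theta^\pi(i)\log\frac{\theta^\pi(i)}{\theta_0(i)}+o(1),
\]
and the sum lies strictly between $0$ and $W\log(KB)$. Since $D_\Lambda(x,y)$ decreases in $y$ on $[0,x]$, keeping only the coordinate $(n+1,\pi_{n+1})$ gives
\[
\D(\hat\theta)/N\ge w_{n+1}D_\Lambda\big(\ths(n+1,\pi_{n+1}),\tau\big)=w_{n+1}\phi(1-e_{n+1})+o(1).
\]

It remains to bound $\hat\rho(\ths)$. Let $v\in\V$, consider a table of layer $j$, and let $i_0$ be its coordinate in $I_\pi$. The entries of $v$ in this table sum to zero. By the Cauchy--Schwarz inequality, with a sum over the other coordinates of the table,
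\[
\frac{v(i_0)^2}{\theta^\pi(i_0)}\le\frac{e_j+d_j}{1-e_j-d_j}\sum_{i\ne i_0}\frac{v(i)^2}{\theta^\pi(i)}.
\]
Together with \eqref{eq:missing}, $\Lambda''(\ths(i))=1/\theta^\pi(i)+o(1)$ and Lemma~\ref{lem:points}(i), this yields $\hat\rho(\ths)\le28n/(3B)+o(1)$. The four announced bounds follow.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Scope of the lower bounds}

The data in our theorems are typical, but the model is chosen to be hard, and it depends on $n$ and $p$. There is thus no conflict with the local superlinear convergence of Newton-type schemes on a fixed model, or with their success in applications. The theorems show that a guarantee better than \eqref{eq:upper} needs more than \textsf{(H1)}--\textsf{(H2)} and a correct specification.

The definition of a method also matters. The data are accessed only through the likelihood: an algorithm allowed to see which rows are blank would read off the path. The order $p$ must be finite, since $f$ is analytic. Finally, the proof uses that the queries belong to $\Theta$.

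\subsection{Size of the model}

Theorem~\ref{thm:poly} controls the number of parameters, but neither the number $L^2$ of counts per row nor the exposure $N$. We do not know whether the dimension can be taken to depend only on $\rho$ and $\rho'$.

\subsection{Population EM}

The variables $U_{ik}$ conceal the faint traces that the whole path leaves in an analytic likelihood. They are averaged out in the expected log-likelihood, so our argument does not apply to exact population E-steps. Determining the optimal rate in that setting would first require limiting the precision of the answers or the knowledge of the model.

\appendix

\section{Proofs}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The optimality condition in \eqref{eq:em} reads $\langle\partial A(\theta_{t+1})-\partial\Psi(\theta_t),\theta-\theta_{t+1}\rangle\ge0$ for all $\theta\in\Theta$. Expanding the divergences, we deduce
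\[
f(\theta_{t+1})-f(\theta)\le D_\Psi(\theta,\theta_t)-D_A(\theta,\theta_{t+1})-D_\Psi(\theta_{t+1},\theta_t).
\]
Under \textsf{(H2)}, $0\le D_\Psi\le\rho D_A$. The choice $\theta=\theta_t$ shows that $\Delta(\theta_t)$ is nonincreasing. The choice $\theta=\ths$ gives $\D(\theta_{t+1})+\Delta(\theta_{t+1})\le\rho\D(\theta_t)$. Hence $\D(\theta_n)+\sum_{t=1}^n\rho^{n-t}\Delta(\theta_t)\le\rho^n\D(\theta_0)$, which implies \eqref{eq:upper}.
\end{proof}

\section{Technical results}

\subsection{Suppressed rows}

\begin{lemma}\label{lem:blank}
Fix $L$, $\tau$, $\delta$ and $M$. As $N\to\infty$, the function \eqref{eq:psi} satisfies:
\begin{enumerate}
\item[(i)] $\limsup\sup_{x\in[0,1]}\psi_N''(x)/\Lambda''(x)\le1$;
\item[(ii)] $\psi_N'(x)\to\Lambda'(x\vee\tau)-\Lambda'(\tau)$ uniformly on $[0,1]$;
\item[(iii)] $\|\psi_N\|_{C^M([0,\tau/2])}=O(N^{-1}\log^MN)$.
\end{enumerate}
\end{lemma}
\begin{proof}
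Let $\mathbb Q_x$ be the law of the counts at $x$, reweighted by $g(S)$. Under $\mathbb Q_x$ we have $R\ge0$, and the $j$-th cumulant of $R$ is $N\psi_N^{(j)}(x)$.

By compactness, it suffices to prove (i) and (ii) along sequences such that $x_N\to x$ and $\sqrt N(x_N-\tau)\to h\in[-\infty,\infty]$. Before reweighting, $\sqrt N(S-\Lambda'(x_N))$ has bounded fourth moments and tends in law to $\mathcal N(0,\Lambda''(x))$.

Suppose first that $h>-\infty$, so that $x\ge\tau$. The function $g$ vanishes below $\Lambda'(\tau)$, and it is continuous and at least $\delta$ on $[\Lambda'(\tau),\infty)$. Under $\mathbb Q_{x_N}$, the variable $\sqrt N(S-\Lambda'(x_N))$ therefore converges, with its first two moments, to $\mathcal N(0,\Lambda''(x))$ conditioned to exceed $-h\Lambda''(\tau)$. Conditioning a Gaussian law on a half-line does not increase its variance. This gives (i) and (ii) in this case.

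Suppose now that $h=-\infty$, so that $x\le\tau$. The second moment of $R$ under $\mathbb Q_y$ is nondecreasing in $y$, since its derivative is $\mathrm{Cov}(R^2,R)\ge0$. For a real number $h'$, compare $x_N$ with $\tau+h'/\sqrt N$. By the first case, the upper limit of the expectation of $R^2/N$ under $\mathbb Q_{x_N}$ is at most $\E[Z^2\mid Z\ge0]$, where $Z\sim\mathcal N(h'\Lambda''(\tau),\Lambda''(\tau))$. This bound tends to $0$ as $h'\to-\infty$. Hence $\psi_N''(x_N)\to0$ and $\psi_N'(x_N)\to0$, as required.

For (iii), consider the event that $X_k=\lfloor N\lambda_k(\tau)\rfloor$ for all $k$. On this event, $0\le R\le\sum_kk/L$ and $g(S)\ge\delta$. By Stirling's formula, its probability at the parameter $\tau$ is at least a constant times $N^{-L^2/2}$. This gives a lower bound of the same order on $\E_\tau[g(S)\exp((x-\tau)R)]$. For $x\le\tau/2$ and $y\ge0$, we deduce
\[
\mathbb Q_x(R>y)\le CN^{L^2/2}\exp(-\tau y/2).
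\]
The $j$-th moment and the $j$-th cumulant of $R$ are thus $O(\log^jN)$, uniformly on $[0,\tau/2]$. As $\psi_N(0)=0$, (iii) follows.
\end{proof}

\subsection{Adaptive queries}

The next proof compares the densities of two sequences of answers pointwise, as in the $H$-coefficient technique of cryptography \cite{patarin}.

\begin{lemma}\label{lem:mask}
Let $M=(n+1)(p+1)$, let $U$ be uniform on $[0,1]^M$ and let $h\in C^M([0,1])$. A deterministic measurable procedure adaptively chooses $n+1$ points of $[0,1]$. At each of them, it receives the derivatives of orders $0,\dots,p$ of $h+\sum_{k=1}^MU_k\lambda_k$. The law of the answers is within total variation distance $C\|h\|_{C^M}$ of their law when $h=0$, where $C$ depends only on $M$ and $L$.
\end{lemma}
\begin{proof}
We may assume that the points are distinct. Indeed, the answer at a repeated point is already known, and a new point can be queried instead.

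For distinct points $\mathbf x$, let $\mathcal J_{\mathbf x}u\in\mathbb R^M$ list the derivatives of orders $0,\dots,p$ of $\sum_ku_k\lambda_k$ at these points. In the variable $y=\exp(-x/L)$, such a function is $y$ times an arbitrary polynomial of degree less than $M$. By Hermite interpolation, the matrix $\mathcal J_{\mathbf x}$ is invertible. Let $c_{\mathbf x}$ be the vector such that $\mathcal J_{\mathbf x}c_{\mathbf x}$ lists the derivatives of $h$. Divided differences are bounded by derivatives, so Newton's interpolation formula gives $\|c_{\mathbf x}\|_\infty\le b:=C'\|h\|_{C^M}$, with $C'$ independent of $\mathbf x$. We may assume that $b<1/2$.

A list of answers $z\in\mathbb R^M$ determines the points $\mathbf x(z)$ chosen by the procedure. Given the first answers, $U$ ranges over an affine subspace on which the next point is fixed and the next answer is affine. Applying Fubini's theorem once for each query shows that the answers have the density
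\[
z\mapsto|\det\mathcal J_{\mathbf x(z)}|^{-1}\,\one\big\{\mathcal J_{\mathbf x(z)}^{-1}z-c_{\mathbf x(z)}\in[0,1]^M\big\}.
\]
This density and the one obtained for $h=0$ are both at least
\[
|\det\mathcal J_{\mathbf x(z)}|^{-1}\,\one\big\{\mathcal J_{\mathbf x(z)}^{-1}z\in[b,1-b]^M\big\}.
\]
By the case $h=0$, the integral of the last function is $\mathbb P(U\in[b,1-b]^M)=(1-2b)^M$. The total variation distance is therefore at most $2Mb$.
\end{proof}

\end{document}
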